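# A Short Proof and a Correction of the Consistency Theorem for Two-Stage B-spline Regression in Asset Pricing Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Hong and Li estimate the price-dividend ratio by two-stage B-spline regression with $K$ knots and $T$ observations. Their consistency theorem gives an integrated squared error of order $K/T$ for a compact pricing operator, strongly mixing states and negligible approximation bias. This paper proves that rate from one compactness argument and one scalar covariance inequality, under weaker moment conditions. The original statement needs a repair: for $K\asymp T^\kappa$ with any $\kappa\in(1/2,1)$, its assumptions allow the estimator to be undefined with probability tending to one. The rate is proved for the unmodified estimator when $K^2=o(T)$, and on the whole original range of $K$ when nearly singular samples are refitted with fewer knots.

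Keywords: series estimation, integral equation of the second kind, B-splines, instrumental variables, strong mixing.

JEL classification: C14, C22, C26, G12.

## 1. Introduction

In consumption-based asset pricing, the price-dividend (P/D) ratio solves an Euler equation that rarely has a closed form. Cui, Hong and Li (working paper, hereafter CHL) estimate it by nonparametric two-stage least squares (2SLS), without specifying the dynamics of the state. I take as their main result Theorem 3.1, which asserts that the solution $f^o$ is unique and that
$$\int(\hat f-f^o)^2\,dF=O_p(K/T).$$
Their proof uses five multi-part lemmas on the random matrices of the two stages and their inverses.

A shorter route is available. Both stages use the same basis, so the estimator solves one square linear system. A single compactness argument gives both the stability of that system and the uniqueness of $f^o$. A single variance bound controls both its matrix and its residual. The complete proof is Appendix A.1.

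The theorem cannot be proved exactly as printed, because the estimator need not exist (Proposition 1). I prove its conclusion for the unmodified estimator when $K^2=o(T)$, where the exponent is sharp. I also prove it for every $K$ that CHL allow, using an explicit rule for nearly singular samples.

The same identity yields asymptotic normality and the rate of the penalized estimator. These two by-products need additional conditions, stated below, and are narrower than the corresponding statements in CHL.

Section 2 reviews earlier work. Section 3 gives the model and results, and Section 4 concludes. Proofs are in the Appendix.

## 2. Literature Review

Series regression under $K^2=o(T)$ goes back to Newey (1997), and nonparametric 2SLS to Newey and Powell (2003). With a constant discount factor, the estimator is the least-squares temporal difference method of Bradtke and Barto (1996).

The closest proofs come from that last literature. Pires and Szepesvári (2012) separate a deterministic analysis of a noisy linear system from the concentration of its coefficients, and suggest Hilbert-space bounds for the latter. Tagorti and Scherrer (2015) bound the matrix error and the residual by blocking. My outline is the same as theirs. However, Tagorti and Scherrer, like Chen and Qi (2022), use a constant discount factor below one and exponential $\beta$-mixing. Neither is available here. For pricing operators, Christensen (2017) identifies an eigenfunction by Krein–Rutman theory and estimates it by controlling a Gram matrix and a cross-moment matrix separately.

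The proof below needs no contraction, spectral theory, blocking, exponential inequality or inverse of the sample Gram matrix. Its ingredients are classical:

- Lemma A.1 joins the compactness argument for projection methods (Kress, 2014) to the Perron–Frobenius device of testing against a positive function.
- Lemma A.2 also follows from the covariance inequality of Dehling and Philipp (1982). Its proof here uses Gaussian averaging in the manner of Marcinkiewicz and Zygmund. Rio (2017) uses random signs similarly.
- Thresholding a small singular value is common in inverse problems (Hoffmann and Reiss, 2008), and the counterexample adapts the slowly mixing chains of Davydov (1973).

Numbering refers to the CHL working paper. I have not examined the proofs in its journal version (Cui, Hong and Li, 2021).

## 3. Methodology

### 3.1. Identification

Let $X_t$ be a stationary Markov process on $[0,1]$ with marginal law $F$. Let $y_{t+1}=m(X_t,X_{t+1})$ be the known discount factor, and put $(Ag)(x)=E[y_{t+1}g(X_{t+1})\mid X_t=x]$. The Euler equation is
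$$f=A(1+f).\tag{1}$$

**Assumption 3.1.** *(i) Equation (1) has a bounded solution $f^o\ge0$; (ii) $A$ is compact on $L^2(F)$; (iii) $m\ge0$.*

CHL do not name the space on which $A$ is compact, and I use the space of their loss. Nonnegativity of $f^o$ expresses their positivity condition, and boundedness follows from their smoothness condition.

Below, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the $L^2(F)$ or operator norm. Positive constants $c,C$ do not depend on $K$ or $T$.

### 3.2. Estimation

Let $B=(B_1,\dots,B_{K+p})'$ be the B-splines of degree $p$ with knots $j/K$, $j\in\mathbb Z$, restricted to $[0,1]$. Put $b=\sqrt K B$, and let $\Pi$ be the orthogonal projection of $L^2(F)$ onto their span. If $F$ has a density bounded away from $0$ and $\infty$, then
$$|b(x)|\le\sqrt K,\qquad \|a'b\|\asymp|a|,\qquad \Big|\int bg\,dF\Big|\asymp\|\Pi g\|,\qquad \Pi g\to g\ \text{ as }K\to\infty.\tag{2}$$
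The first fact holds because the $B_j$ are nonnegative and sum to one. The second holds because, on each knot interval, the $p+1$ active B-splines are a rescaled copy of one fixed polynomial basis. The third follows from the second, and the fourth from uniform approximation of continuous functions. The proof of Theorem 3.1 uses no property of the basis other than (2), so it also covers unequal knots satisfying (2).

Write $E_T$ for the average over $t=0,\dots,T-1$, and set
$$b_t=b(X_t),\qquad \psi_t=b_t-y_{t+1}b_{t+1},\qquad \hat Q=E_T[b_t\psi_t'],\qquad \hat G=E_T[b_tb_t'].$$
Let $Q=E\hat Q$ and $G=E\hat G$, and let $\hat\sigma$ be the smallest singular value of $\hat Q$. The CHL estimator is $\hat f=\hat a'b$, where
$$\hat a=(\hat Q'\hat G^{-1}\hat Q)^{-1}\hat Q'\hat G^{-1}E_T[b_ty_{t+1}]=\hat Q^{-1}E_T[b_ty_{t+1}].\tag{3}$$
It exists exactly when $\hat\sigma>0$, since $\hat G$ is nonsingular whenever $\hat Q$ is.

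To handle nearly singular samples, fix any $\eta>0$. Let $\hat f_\eta=\hat f$ if $\hat\sigma\ge\eta$. Otherwise let $\hat f_\eta$ be the same estimator with $K$ replaced by $K_0=\min(K,\lfloor\sqrt T/\log T\rfloor)$, or zero if that does not exist.

### 3.3. Asymptotics

Following CHL, let $r=\min(d,p)$, where $d$ is the order of differentiability of $f^o$.

**Assumption 3.2.** *$K\to\infty$, $K=o(T)$ and $T=o(K^{3+2r})$. For every $K$, $\inf_a\|f^o-a'b\|_\infty\le CK^{-1-r}$.*

**Assumption 3.3.** *$F$ has a density bounded away from $0$ and $\infty$.*

**Assumption 3.4.** *For some $\delta>0$, the strong mixing coefficients of $X_t$ satisfy $\sum_j\alpha(j)^{\delta/(4+\delta)}<\infty$, and $Ey_{t+1}^{q}<\infty$ for $q=2+\delta/2$.*

Remark: The approximation bound is the one CHL use. It holds when the $d$th derivative of $f^o$ is Lipschitz. CHL require $8+\delta$ moments of $y_{t+1}$. Their moment bounds for $m$ and the pricing error also carry a factor $K$, which would force $m=0$, so I read them without it.

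**Theorem 3.1 (Consistency).** *Suppose Assumptions 3.1–3.4 hold. Then $f^o$ is the only solution of (1) in $L^2(F)$, and the following hold.*

*(a) There are random variables $Z_T\ge0$ with $EZ_T=O(K/T)$ such that $\|\hat f-f^o\|^2\le(1+\hat\sigma^{-2})Z_T$ whenever $\hat f$ exists.*

*(b) If $K^2=o(T)$, or more generally if $\|\hat Q-Q\|=o_p(1)$, then $\hat f$ exists with probability tending to one and*
$$\int(\hat f-f^o)^2\,dF=O_p(K/T).$$

*(c) With no further condition on $K$, $\int(\hat f_\eta-f^o)^2\,dF=O_p(K/T)$.*

CHL's Lemma 6.2(b) asserts more than $\|\hat Q-Q\|=o_p(1)$. Part (b) therefore covers every case in which that lemma is true. In those cases the proof also shows that, for small $\eta$, $\hat f_\eta=\hat f$ with probability tending to one. The next result shows that the lemma can fail, and the printed theorem with it.

**Proposition 1.** *Let $K\asymp T^\kappa$ with $1/2<\kappa<1$. There is a model with $0<m<1$ almost surely and $f^o\in C^\infty[0,1]$, satisfying both the assumptions above and CHL's Assumptions 3.1–3.6 as read here, in which*
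$$P\{B_1(X_t)=0\text{ for all }0\le t\le T\}\to1.$$
*On this event (3) is undefined, and the 2SLS criterion has minimizers arbitrarily far from $f^o$.*

For inference, put $\varepsilon_{t+1}=y_{t+1}(1+f^o(X_{t+1}))-f^o(X_t)$ and $S=E[b_tb_t'\varepsilon_{t+1}^2]$. Define $D_T(x)=b(x)'Q^{-1}S(Q')^{-1}b(x)/T$.

**Theorem 3.2 (Asymptotic Normality).** *Suppose Assumptions 3.1–3.4 hold, $Ey_{t+1}^{4+\delta}<\infty$, $\lambda_{\min}(S)\ge c$, $K^3=o(T)$ and $T=o(K^{2+2r})$. Then, for each $x$,*
$$\frac{\hat f(x)-f^o(x)}{\sqrt{D_T(x)}}\xrightarrow{d}N(0,1).$$

The penalized estimator $\tilde f$ adds $\lambda|\Delta^k\theta|^2$ to the second-stage sum of squares. Here $\lambda>0$, $\theta$ is the coefficient vector of $B$, and $\Delta^k$ is the difference matrix of order $k\ge1$. Its equivalent bandwidth is $h=(\lambda K/T)^{1/(2k)}/K$.

**Theorem 3.3 (Penalized Estimator).** *Suppose Assumptions 3.1, 3.3 and 3.4 hold, $K\to\infty$, $K^2=o(T)$ and $h\to0$. Let $f^o\in C^{2k}[0,1]$, with derivatives of orders $k,\dots,2k-1$ vanishing at $0$ and $1$. Then*
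$$\int(\tilde f-f^o)^2\,dF=O_p\Big(\frac1{Th}+h^{4k}+K^{-2\min(2k,p+1)}\Big).$$

Remark: If also $p\ge1$ and $K\ge T^{1/4}$, the last term is negligible, and $h\asymp T^{-1/(4k+1)}$ gives the rate $T^{-4k/(4k+1)}$ announced by CHL. The term cannot always be dropped. For $p=0$ and nonconstant $f^o$, every spline has squared error at least $cK^{-2}$.

## 4. Conclusion

The $K/T$ rate follows from the stability of one linear system and a variance bound that does not depend on dimension. Under CHL's assumptions, the unmodified estimator attains it when $K=o(T^{1/2})$, and no larger exponent works for all admissible models. Refitting nearly singular samples restores the rate on their whole range of $K$. I make no claim about replacing the inverses in (3) by generalized inverses, or about normality of the penalized estimator.

## References

Bolthausen, E., 1980. The Berry–Esseen theorem for functionals of discrete Markov chains. Z. Wahrsch. Verw. Gebiete 54, 59–73.

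Bradtke, S., Barto, A., 1996. Linear least-squares algorithms for temporal difference learning. Machine Learning 22, 33–57.

Chen, X., Qi, Z., 2022. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.

Christensen, T., 2017. Nonparametric stochastic discount factor decomposition. Econometrica 85, 1501–1536.

Cui, L., Hong, Y., Li, Y. Solving asset pricing models via nonparametric two-stage penalized B-spline regression. Working paper.

Cui, L., Hong, Y., Li, Y., 2021. Solving Euler equations via two-stage nonparametric penalized splines. Journal of Econometrics 222.

Davydov, Y., 1973. Mixing conditions for Markov chains. Theory Probab. Appl. 18, 312–328.

de Boor, C., 2001. A Practical Guide to Splines, revised ed. Springer.

Dehling, H., Philipp, W., 1982. Almost sure invariance principles for weakly dependent vector-valued random variables. Ann. Probab. 10, 689–701.

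Demko, S., Moss, W., Smith, P., 1984. Decay rates for inverses of band matrices. Math. Comp. 43, 491–499.

Hall, P., Heyde, C., 1980. Martingale Limit Theory and Its Application. Academic Press.

Hoffmann, M., Reiss, M., 2008. Nonlinear estimation for linear inverse problems with error in the operator. Ann. Statist. 36, 310–336.

Kress, R., 2014. Linear Integral Equations, 3rd ed. Springer.

Newey, W., 1997. Convergence rates and asymptotic normality for series estimators. Journal of Econometrics 79, 147–168.

Newey, W., Powell, J., 2003. Instrumental variable estimation of nonparametric models. Econometrica 71, 1565–1578.

Pires, B. Á., Szepesvári, C., 2012. Statistical linear estimation with penalized estimators: an application to reinforcement learning. arXiv:1206.6444.

Rio, E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer.

Tagorti, M., Scherrer, B., 2015. Rate of convergence and error bounds for LSTD($\lambda$). ICML; arXiv:1405.3229.

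## Appendix A: Mathematical Proofs

### A.1. The consistency theorem

**Lemma A.1.** *Under Assumptions 3.1 and 3.3, $\sigma_{\min}(Q)\ge c$ for all large $K$, and (1) has only one solution in $L^2(F)$.*

**Proof of Lemma A.1.** For $g=a'b$,
$$Qa=\int b\,(I-A)g\,dF,\qquad Q'a=\int b\,(I-A^*)g\,dF.$$
Suppose $\sigma_{\min}(Q)=\sigma_{\min}(Q')\to0$ along a subsequence. By (2) there are splines $v_K$ with $\|v_K\|=1$ and $v_K-\Pi A^*v_K\to0$. Since $A^*$ is compact, $A^*v_K\to v$ along a further subsequence. Then $\Pi A^*v_K\to v$, so $v_K\to v$. Hence $v=A^*v$ and $\|v\|=1$.

Because $m\ge0$, we have $|v|\le A^*|v|$. Therefore
$$\langle|v|,1+f^o\rangle\le\langle|v|,A(1+f^o)\rangle=\langle|v|,f^o\rangle.$$
This forces $v=0$, a contradiction.

If $g$ is the difference of two solutions, the bound just proved and (2) give $\|\Pi g\|\le C\|(I-A)\Pi g\|$. Letting $K\to\infty$ gives $\|g\|\le C\|(I-A)g\|=0$. □

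**Lemma A.2.** *Under Assumption 3.4, every vector or matrix $\xi_t=\xi(X_t,X_{t+1})$ with $E|\xi_t|^q<\infty$ satisfies*
$$E|E_T\xi_t-E\xi_t|^2\le \frac CT\,(E|\xi_t|^q)^{2/q},$$
*where $C$ depends on neither $\xi$ nor its dimension.*

**Proof of Lemma A.2.** Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) states that $|\mathrm{cov}(U,V)|\le8\alpha^{1-2/q}\|U\|_q\|V\|_q$, where $\alpha$ is the mixing coefficient between $U$ and $V$. Here $1-2/q=\delta/(4+\delta)$, and the coefficient at lag $j\ge2$ is at most $\alpha(j-1)$. Summing covariances proves the scalar case.

In general, regard $\xi_t$ as a vector, and let $\gamma$ be an independent standard Gaussian vector. The scalar case and Jensen's inequality give
$$E|E_T\xi_t-E\xi_t|^2=E_\gamma\mathrm{var}(E_T\gamma'\xi_t\mid\gamma)\le\frac CT\big(E|\gamma'\xi_t|^q\big)^{2/q}.$$
Finally, $E|\gamma'\xi_t|^q=E|\gamma_1|^q\,E|\xi_t|^q$. □

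**Proof of Theorem 3.1.** Uniqueness is part of Lemma A.1. Take any spline $s=a'b$ with $\rho=\|f^o-s\|_\infty\le1$, and put
$$e_{t+1}=y_{t+1}(1+s(X_{t+1}))-s(X_t)=y_{t+1}-\psi_t'a,\qquad z=E_T[b_te_{t+1}].$$
By (3),
$$\hat Q(\hat a-a)=z.\tag{4}$$
Equation (1) gives $E[e_{t+1}\mid X_t]=(I-A)(f^o-s)(X_t)$, so $|Ez|\le C\rho$ by (2). Also $|b_te_{t+1}|\le C\sqrt K(1+y_{t+1})$ and $|b_t\psi_t'|\le K(1+y_{t+1})$. Lemma A.2 yields
$$E|z|^2\le C(K/T+\rho^2),\qquad E|\hat Q-Q|^2\le CK^2/T.\tag{5}$$

(a) By Assumption 3.2, choose $s$ with $\rho^2=o(K/T)$. By (2) and (4), $\|\hat f-f^o\|^2\le C\hat\sigma^{-2}|z|^2+2\rho^2$. Take $Z_T=C|z|^2+2\rho^2$.

(b) By Lemma A.1, $\hat\sigma\ge c-\|\hat Q-Q\|$. The last term is $o_p(1)$, by hypothesis or by (5). Apply (a).

(c) When $\hat\sigma\ge\eta$, apply (a). Otherwise the error is that of the estimator with $K_0$ knots. Since $K_0$ satisfies Assumption 3.2 and $K_0^2=o(T)$, part (b) bounds its square by $O_p(K_0/T)$, and $K_0\le K$. □

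### A.2. The counterexample

**Proof of Proposition 1.** The chain below rarely enters a neighborhood of zero, but leaves it slowly.

*The chain.* Choose $1<\omega<\kappa/(1-\kappa)$. Put $x_n=n^{-\omega}$, $I_n=(x_{n+1},x_n]$ and $\ell_n=x_n-x_{n+1}\asymp n^{-\omega-1}$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and $1$ near $1$, with integral $1/2$. Set $\varphi_1=1$ on $I_1$. On $I_n$, $n\ge2$, set
$$\varphi_{n-1}(x)=\chi\big((x-x_{n+1})/\ell_n\big),\qquad \varphi_n=1-\varphi_{n-1}.$$
All other values are zero. The $\varphi_n$ form a smooth partition of unity on $(0,1]$. Their integrals $\mu_n$ satisfy $\mu_n=(\ell_n+\ell_{n+1})/2<\ell_{n-1}$ for $n\ge2$.

For $n\ge2$, let $\nu_n$ be the uniform density on $I_{n-1}$. Then $\nu_1=(1-\sum_{n\ge2}\mu_n\nu_n)/\mu_1$ is a positive density. Given $X_t$, draw a label $N_t=n$ with probability $\varphi_n(X_t)$, and draw $X_{t+1}$ from $\nu_{N_t}$. The uniform law is stationary because $\sum_n\mu_n\nu_n=1$.

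*Mixing.* The labels form an irreducible aperiodic Markov chain that decreases strictly until it reaches $1$. From label $1$, the next state lies in $I_n$ with probability $(\ell_n-\mu_{n+1})/\mu_1=O(n^{-\omega-2})$. The return time $\tau$ to label $1$ is then at most $n$. Thus $E\tau^{2+u}<\infty$ for $0<u<\omega-1$.

For a stationary irreducible aperiodic countable chain, $E\tau^{2+u}<\infty$ implies $\sum_jj^u\alpha(j)<\infty$ (Bolthausen, 1980). The states up to time $0$ and from time $j$ onward depend on each other only through $(N_0,N_{j-1})$. Since mixing coefficients are monotone, $X_t$ has $\alpha(j)=O(j^{-1-u})$. The mixing condition therefore holds for large $\delta$.

*The economy.* Put $H(x)=e^{-1/x}$ and
$$f^o(x)=E[H(X_{t+1})\mid X_t=x]=\sum_n\varphi_n(x)\int H\nu_n.$$
For $n\ge2$, $\int H\nu_n\le e^{-(n-1)^\omega}$, while each derivative of $\varphi_n$ is bounded by a power of $n$. Hence $f^o\in C^\infty[0,1]$, with $f^o(0)=0$.

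Let $y_{t+1}=m(X_{t+1})$ with $m=H/(1+f^o)$, so that (1) holds. In $Ag=\sum_n\varphi_n\int mg\nu_n$, the terms with $n>N$ form an operator of norm at most $\sup_{x\le x_N}m(x)\to0$. So $A$ is compact. CHL's moment and eigenvalue conditions follow from (2) and the local support of the $B_j$, because $m$ and the martingale differences $\varepsilon_{t+1}$ are bounded.

*An unvisited interval.* Let $n=\lfloor K^{1/\omega}\rfloor$ and $U=(0,x_n]\supseteq(0,1/K]$. The chain can leave $U$ only from $I_n\cup I_{n+1}$. By stationarity, entering $U$ at a given step is as likely as leaving it. Therefore
$$P\{X_t\in U\text{ for some }0\le t\le T\}\le x_n+2T\ell_n=O(K^{-1}+TK^{-1-1/\omega})\to0.$$
Since $B_1$ vanishes to the right of $1/K$, the claim follows. On this event $\hat G$ and $\hat Q$ are singular, and adding any multiple of $B_1$ to a fitted function leaves the criterion unchanged. □

### A.3. Normality and penalization

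**Proof of Theorem 3.2.** Choose $s$ with $\sqrt T\rho\to0$, and let $w=(Q')^{-1}b(x)/\sqrt{TD_T(x)}$. Then $w'Sw=1$, so $|w|\le C$. Also $TD_T(x)\ge c$, because $\|Q\|\le C$ and $|b(x)|^2\ge K/(K+p)$. Hence $(s(x)-f^o(x))/\sqrt{D_T(x)}\to0$. By (4),
$$\frac{\hat f(x)-s(x)}{\sqrt{D_T(x)}}=\sqrt T\,w'z-\sqrt T\,w'(\hat Q-Q)(\hat a-a).$$
The last term is $O_p(K^{3/2}/\sqrt T)=o_p(1)$ by (4), (5) and Lemma A.1.

Since $|e_{t+1}-\varepsilon_{t+1}|\le\rho(1+y_{t+1})$, the Cauchy–Schwarz inequality gives
$$\sqrt T\,w'z=\sqrt T\,E_T\xi_t+O_p(\sqrt T\rho),\qquad \xi_t=w'b_t\varepsilon_{t+1}.$$
The $\xi_t$ are martingale differences with $E\xi_t^2=1$ and $\xi_t^2\le CK(1+y_{t+1})^2$. Lemma A.2 gives $E_T\xi_t^2\to1$ in probability. Moreover,
$$E\max_t\xi_t^2/T\le(E\xi_t^4/T)^{1/2}\le CK/\sqrt T\to0.$$
For a martingale difference array, these two conditions imply $\sqrt T\,E_T\xi_t\xrightarrow{d}N(0,1)$ (Hall and Heyde, 1980, Theorem 3.2). □

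**Proof of Theorem 3.3.** Put $\Lambda=(Kh)^{2k}(\Delta^k)'\Delta^k$, $R=(I+\Lambda)^{-1/2}$ and $J=\min(K,1/h)$.

*Step 1: approximation.* Extend $f^o$ beyond each endpoint by its Taylor polynomial of degree $k-1$. By the boundary conditions, the extension has a Lipschitz derivative of order $2k-1$. Its $k$th derivative is $O(K^{-k})$ within $O(1/K)$ of the endpoints.

For equidistant knots there are constants $c_0,\dots,c_p$ such that $g\mapsto\sum_j\sum_i c_i\,g((j+i)/K)B_j$ reproduces polynomials of degree at most $p$ (a quasi-interpolant; see de Boor, 2001, Chapter XII). Apply it to $f^o$ to obtain $s=\theta'B=a'b$. Taylor's theorem gives $\rho=O(K^{-\min(2k,p+1)})$.

Each entry of $(\Delta^k)'\Delta^k\theta$ is, up to sign, a $2k$th difference or a fixed combination of $k$th differences near an endpoint. Both are $O(K^{-2k})$. Hence $|\Lambda a|=O(h^{2k})$.

*Step 2: two pointwise bounds.* I claim that
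$$|Rb(x)|+|RQ'G^{-1}b(x)|\le C\sqrt J.\tag{6}$$
If $Kh\le1$, this follows from (2). Otherwise let $L=\lceil Kh\rceil$, and take any vector $v$ with $|R^{-1}v|\le1$. For large $T$, each index $j$ has $kL$ neighbors on one side, say the right.

For $1\le l\le L$, the $k$th difference of $v$ with step $l$ is a sum of $l^k$ entries of $\Delta^kv$, each repeated at most $l^{k-1}$ times. By Cauchy–Schwarz,
$$v_j^2\le C\sum_{i=1}^kv_{j+il}^2+CL^{2k-1}|\Delta^kv|^2.$$
Averaging over $l$ gives $v_j^2\le C/L$. Thus $g=v'b$ satisfies $\|g\|_\infty\le C\sqrt J$, which bounds the first term of (6).

Since $A1\le f^o$, we also have $\|(I-A)g\|_\infty\le C\sqrt J$. So the entries of $Qv$ are $O(\sqrt{J/K})$. Next, write $G^{-1}=C^{-1}\sum_{n\ge0}(I-G/C)^n$. The $n$th power has norm at most $(1-c/C)^n$ and at most $2np+1$ nonzero entries per row. Hence $G^{-1}$ has bounded absolute row sums (compare Demko, Moss and Smith, 1984). This gives $|b(x)'G^{-1}Qv|\le C\sqrt J$, proving (6).

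*Step 3: the normal equations.* By Lemmas A.1 and A.2, with probability tending to one, $\|\hat G^{-1}\|\le C$ and $\hat Q'\hat G^{-1}\hat Q+\Lambda\ge cR^{-2}$. Writing $\tilde f=\tilde a'b$, the normal equations read
$$(\hat Q'\hat G^{-1}\hat Q+\Lambda)(\tilde a-a)=\hat Q'\hat G^{-1}z-\Lambda a.$$
Taking the inner product with $\tilde a-a$ yields
$$|\tilde a-a|\le|R^{-1}(\tilde a-a)|\le C|R\hat Q'\hat G^{-1}z|+Ch^{2k}.$$
Put $u_t=RQ'G^{-1}b_t$ and $W=E_T[(R\psi_t-u_t)b_t']$. Then $EW=0$ and
$$R\hat Q'\hat G^{-1}z=E_T[u_te_{t+1}]+W\hat G^{-1}z.$$
By (6), Lemma A.2 and $|Ez|\le C\rho$, the first term has squared norm $O_p(J/T+\rho^2)$, and $|W|^2=O_p(JK/T)$. By (5), the second term has squared norm
$$O_p\big((JK/T)(K/T+\rho^2)\big)=o_p(J/T+\rho^2),$$
because $J\le K$ and $K^2=o(T)$. Combining these bounds with (2) and Step 1 completes the proof. □
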